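\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Pro}{\mathrm{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Modulus of Continuity for Marginal and Conditional Inference in Gaussian Mixed Models with Convex Covariance Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Prediction sets in linear mixed models are small because the effects are treated as random, yet they are often read as statements about the realized effects. This work determines how small a set can be if its coverage must hold in finite samples, either marginally or conditionally on some or all of the effects. The model is Gaussian, the design is arbitrary, and the unknown covariance matrix ranges over a convex set. Size is assessed under a working mixed model. Up to constants that depend only on two probability levels, the smallest squared radius equals a modulus of continuity: the largest prediction error over all covariance matrices within unit information distance of the working one. In this formula, conditioning on an effect amounts to leaving its covariance matrix unstructured. The bound is attained by a linear predictor with a quadratic error estimator. For working models with $r$ nonnegative variance components, a single set attains it for all their values, up to a constant that also depends on $r$ and an arbitrarily small additive tolerance. If the covariances are bounded and the modulus diverges and is asymptotically flat, the leading constant is one. Explicit formulas for the price of conditioning follow in three examples.

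\medskip\noindent
\textit{Keywords and phrases.} Simultaneous inference, honest confidence sets, mixed parameters, variance components, small area estimation.
\end{abstract}

\section{Introduction}

Linear mixed models (LMMs) are the standard tool for estimating many related quantities when each of them is supported by few observations. In stacked form the model is
\begin{equation}\label{LMM}
y=X\beta+Zv+e,\qquad v\sim\cN(0,G),\quad e\sim\cN(0,R),
\end{equation}
with known design matrices $X$ and $Z$, unknown $\beta$, and independent $v$ and $e$. Interest lies in a vector of mixed parameters $\mu=L\beta+Hv\in\RR^u$, for instance the means of $u$ out of $m$ clusters. Its best linear unbiased predictor (BLUP) borrows strength across clusters and can be far more precise than the direct estimator (Henderson, 1975).

This precision refers to the \emph{marginal} law, under which $v$ is redrawn in every repetition. If the clusters are given states or hospitals, one rather wants coverage under the \emph{conditional} law, that is, for the $v$ at hand. With several random factors one may also condition on only some of them (McLean, Sanders and Stroup, 1991). Under each law, $G$ and $R$ are usually unknown.

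Marginal inference has a well developed asymptotic theory, see Prasad and Rao (1990) and Chatterjee, Lahiri and Li (2008) for single clusters and Reluga, Lombard\'ia and Sperlich (2019) for simultaneous intervals. For a single cluster under the conditional law, Yu and Hoff (2018) give exact intervals that use the other clusters, but the possible gain in length is limited (Pratt, 1961). Our starting point is the work of Kramlinger, Krivobokova and Sperlich (2023), who suggest that this obstacle disappears in multiple inference. For independent clusters and covariance matrices that are linear in finitely many parameters, they build conditional ellipsoids around the empirical BLUP from a quadratic estimator of its joint bias. They also argue that, under moment conditions on $v$, the marginal ellipsoid for $u$ linear hypotheses is conditionally valid up to an error of order $u^{-1/2}$. Their theory concerns the asymptotic coverage of particular sets. It leaves open how much borrowing of strength is possible at all under each law.

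Lower bounds of this kind exist for a Gaussian mean in white noise. Li (1989) showed that the squared radius of an honest ball in $\RR^n$ cannot be of smaller order than $n^{1/2}$. Balls of this order are obtained from unbiased risk estimation (Stein, 1981; Beran and D\"umbgen, 1998; Cai and Low, 2006; Robins and van der Vaart, 2006). Baraud (2004) gave nonasymptotic bounds and showed that they deteriorate sharply if the error variance is unknown. For a scalar target and known noise there is a general theory, in which optimal lengths are given by a modulus of continuity (Donoho, 1994; Cai and Low, 2004). For unknown covariance matrices there are conditions under which the level of a test can be controlled (P\"otscher and Preinerstorfer, 2018) and numerical methods for least favorable distributions (Elliott, M\"uller and Watson, 2015). We know of no characterization of the optimal size that covers vector targets and general covariance models.

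This work gives such a characterization for every Gaussian LMM whose covariance model is convex. First, the optimal squared radius at a working model equals a modulus $\omega(1)$, up to constants that depend on neither the design, the dimensions nor the covariance model. The same holds for the radius of the ball of equal volume. The covariance model may have as many parameters as there are observations, and they need not be identified. The choice of law enters only through the set over which the modulus is taken. Second, if the working model has $r$ nonnegative variance components, not knowing them costs only a factor that depends on $r$ and the levels, and an arbitrarily small additive term. Third, for bounded covariances and a diverging, asymptotically flat modulus, the leading constant of the squared radius is one.

Several ingredients are known. Least favorable covariance matrices are classical in robust linear estimation (Verd\'u and Poor, 1984), and quadratic estimators tuned to a working covariance go back to Rao (1971). The duality between a modulus and a trade-off of bias and variance appears in Donoho (1994) and Polyanskiy and Wu (2019). Juditsky and Nemirovski (2020) construct linear and quadratic statistics by convex programming and use optimized Gaussian priors for risk bounds. Our probabilistic tool is the inequality of Carbery and Wright (2001). What is new is that linear predictors with quadratic error estimators are optimal up to constants among all confidence procedures for every convex model, and that they can be selected from the data at bounded cost.

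Section~\ref{Main} contains the main results. In Section~\ref{Examples} the modulus is evaluated in three examples, and Section~\ref{Discussion} discusses the scope of the findings. All proofs are in the Appendix.

\section{Confidence Sets for Multiple Inference}\label{Main}

\subsection*{Marginal and Conditional Laws}

To treat all laws at once, write
\begin{equation}\label{model}
y=X\beta+Zv+\xi,\qquad \mu=L\beta+Hv+\eta,\qquad (\xi^t,\eta^t)^t\sim\cN_{n+u}(0,C),
\end{equation}
where $X\in\RR^{n\times p}$ has rank $p<n$. Now $v$ collects only the effects on which one conditions. The parameter is $\vartheta=(\beta,v,C)$, with $\beta$ and $v$ unrestricted and $C$ in a known set $\cC$ of positive semidefinite matrices. The conditional law of (\ref{LMM}) corresponds to $\xi=e$ and $\eta=0$. For the marginal law, $Zv$ and $Hv$ are absorbed into $\xi$ and $\eta$, so that $Z=0$ and $H=0$ in (\ref{model}).

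A set $\cS=\cS(y)\subset\RR^u$, possibly randomized, is called \emph{valid} if
\[
\Pro_\vartheta(\mu\in\cS)\ge1-\alpha\qquad\text{for all }\vartheta .
\]
The central object is the class
\begin{equation}\label{defM}
\cM=\left\{C+\begin{pmatrix}Z\\H\end{pmatrix}G\begin{pmatrix}Z\\H\end{pmatrix}^{t}:\ C\in\cC,\ G\succeq0\right\},
\end{equation}
in which the conditioned effects have an unstructured covariance matrix. For $M\in\cM$, let $\Pro_{\beta,M}$ be the law under which $(y-X\beta,\mu-L\beta)$ is $\cN(0,M)$, and let $V(M)$ be the covariance matrix of $y$. A predictor $Ky$ with $KX=L$ has the error covariance
\[
\Sigma(K,M)=(K,-I_u)\,M\,(K,-I_u)^t .
\]
The BLUP minimizes it in the Loewner order, and the minimum is denoted by $\Sigma(M)$. Throughout we assume
\begin{enumerate}[label=(A\arabic*)]
\item $\cC$ is convex;\label{A1}
\item $\Sigma(M)$ is nonsingular for at least one $M\in\cM$.\label{A2}
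\end{enumerate}
Condition \ref{A1} holds if $G$ and $R$ in (\ref{LMM}) are linear in a parameter that ranges over a convex set. It also allows for heteroscedasticity of unknown form, arbitrary dependence within clusters, or stationary errors with spectral density in a convex class. Condition \ref{A2} only removes linear combinations of $\mu$ that can be recovered without error.

The size $\rho(\cS)$ of a set is measured in one of two ways. Each comes with a class of weight matrices $N$ and with the criterion $\phi(\Sigma)=\inf_N\tr(N\Sigma)$.
\begin{center}
\begin{tabular}{llll}
\hline
Criterion & $\rho(\cS)$ is the squared radius of & weights $N$ & $\phi(\Sigma)$\\
\hline
radius & the smallest ball containing $\cS$ & $N=I_u$ & $\tr\Sigma$\\
volume & the ball with the volume of $\cS$ & $N\succ0$, $\det N=1$ & $u(\det\Sigma)^{1/u}$\\
\hline
\end{tabular}
\end{center}
In both cases the ellipsoid $\{\mu:\|N^{1/2}(Ky-\mu)\|^2\le x\}$ has size $x$.

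Validity is required for all $\vartheta$, while the set should be small when the mixed model of the analyst is adequate. We call $M_0\in\cM$ a \emph{working matrix} if $V_0=V(M_0)$ is nonsingular. For $\alpha,\kappa>0$ with $\alpha+\kappa<1$, the optimal size at $M_0$ is
\begin{equation}\label{opt}
\rho^*(M_0)=\inf\Big\{x:\ \inf_\beta\Pro_{\beta,M_0}\{\rho(\cS)\le x\}\ge1-\kappa\ \text{ for some valid }\cS\Big\}.
\end{equation}
The competing sets may have any shape and may be tailored to $M_0$.

\subsection*{The Smallest Valid Sets}

Let $P_0=V_0^{-1}-V_0^{-1}X(X^tV_0^{-1}X)^{-1}X^tV_0^{-1}$. The Fisher information of the restricted likelihood at $V_0$ defines a distance $d$, and with it the modulus $\omega$:
\begin{equation}\label{modulus}
\begin{aligned}
d(M)^2&=\tfrac12\tr\big([P_0\{V(M)-V_0\}]^2\big),\\
\omega(t)&=\sup\big[\phi\{\Sigma(M)\}:\ M\in\cM,\ d(M)\le t\big],\qquad t\ge0 .
\end{aligned}
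\end{equation}
Thus $\omega(t)$ is the largest error of the BLUP among the covariance matrices that are hard to tell from $M_0$. The objective is an infimum of linear functions of $M$, so (\ref{modulus}) is a convex program. It follows that $\omega$ is concave and nondecreasing, and that $\omega(\lambda t)\ge\lambda\omega(t)$ for $0<\lambda\le1$.

The dual program concerns the estimation of the mean squared error. Consider a predictor $Ky$ with $KX=L$, a weight matrix $N$, and a statistic $U=y^tQy+c$ with symmetric $Q$ and $QX=0$. The triple $(K,N,U)$ is called \emph{conservative} if
\begin{equation}\label{cons}
\E_\vartheta U\ \ge\ \E_\vartheta\|N^{1/2}(Ky-\mu)\|^2\qquad\text{for all }\vartheta .
\end{equation}
Under the conditional law the right side includes the squared bias. The mean and standard deviation of $U$ under $\Pro_{\beta,M_0}$ do not depend on $\beta$ and are written $\E_0U$ and $\sd_0U$.

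\begin{lemma}\label{dual}
Let model (\ref{model}) hold with \ref{A1} and \ref{A2}. For either criterion, every working matrix and every $t>0$,
\[
\omega(t)=\inf\{\E_0U+t\,\sd_0U:\ (K,N,U)\text{ conservative}\},
\]
where the infimum of the empty set is $\infty$.
\end{lemma}

A nearly optimal $K$ is the BLUP under a nearly least favorable matrix in (\ref{modulus}). In general it differs from the BLUP of the working model. We can now state the main result.

\begin{thm}\label{main}
Let model (\ref{model}) hold with \ref{A1} and \ref{A2}, and take either criterion. There is an absolute constant $c_0$ such that the following holds.
\begin{enumerate}[label=(\roman*),font=\upshape]
\item For every conservative triple, the ellipsoid
\begin{equation}\label{wald}
\cS_\alpha=\big\{\mu\in\RR^u:\ \|N^{1/2}(Ky-\mu)\|^2\le c_0\alpha^{-3}|U|\big\}
\end{equation}
is valid. It remains valid if $(\xi,\eta)$ has any log-concave law with mean zero and covariance matrix in $\cC$.
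\item For every working matrix $M_0$,
\[
\frac{(1-\alpha-\kappa)^3}{15}\,\omega(1)\ \le\ \rho^*(M_0)\ \le\ \frac{c_0}{\alpha^3\kappa}\,\omega(1).
\]
\end{enumerate}
\end{thm}

The theorem holds in every finite sample and involves no logarithmic factors. No valid procedure, whether based on resampling, a posterior distribution or a nonlinear predictor, improves on the best set of the form (\ref{wald}) by more than a constant factor. The case $\omega(1)=\infty$ is included, so $\rho^*(M_0)$ is finite exactly when a conservative triple exists.

The theorem also describes the relation between the laws. The conditional problem has the same class $\cM$ as the marginal problem in which $G$ is completely unknown. Their optimal sizes therefore agree up to constants. The price of conditioning is the increase of (\ref{modulus}) when the model for $G$ is dropped.

\subsection*{Unknown Variance Components}

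The best triple depends on $M_0$, whereas in practice the working model contains unknown variance components. Suppose that
\begin{enumerate}[label=(B\arabic*)]
\item $M(\delta)=M^{(0)}+\sum_{j=1}^r\delta_jM^{(j)}$ belongs to $\cM$ for all $\delta\in[0,\infty)^r$, with known positive semidefinite matrices $M^{(j)}$.\label{B1}
\end{enumerate}
Write $V(\delta)=V\{M(\delta)\}$, and let $\omega_\delta$ be the modulus at $M(\delta)$. It is not clear that an estimate of $\delta$ can be inserted into (\ref{wald}). Validity is needed under all laws in (\ref{model}), most of which are far from the working family, and a union bound over all magnitudes of $\delta$ would cost an unbounded factor. The next result shows that this loss can be avoided.

\begin{thm}\label{adapt}
Let model (\ref{model}) hold with \ref{A1}, \ref{A2} and \ref{B1}, take either criterion, and fix a tolerance $\tau>0$. There is a valid set $\cS$, not depending on $\delta$, such that
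\[
\Pro_{\beta,M(\delta)}\big[\rho(\cS)\le c\,\{\omega_\delta(1)+\tau\}\big]\ge1-\kappa
\]
for all $\beta$ and all $\delta\in[0,\infty)^r$ with $V(\delta)\succ0$. The constant $c$ depends only on $r$, $\alpha$ and $\kappa$. Validity extends to log-concave laws as in Theorem~\ref{main}.
\end{thm}

Since $c$ does not depend on $\tau$, the tolerance can be taken arbitrarily small. The components may vanish, differ by any order of magnitude or be unidentified. The set is the smallest of a bounded number of ellipsoids (\ref{wald}), each chosen from the rounded error estimates of earlier ones. Under every law in the model this search is very likely to stay within a fixed list of bounded length, which preserves validity.

\subsection*{The Leading Constant}

When the prediction error is spread over many directions, the constants can be removed. Consider a sequence of models indexed by $m\to\infty$, in which all dimensions and matrices may depend on $m$. Assume
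\begin{enumerate}[label=(C\arabic*)]
\item $M(\delta)$ is affine in $\delta$ and is a working matrix for every $\delta$ in a fixed open convex set $\Delta\subset\RR^r$;\label{C1}
\item there are matrices $J$ with $JX=L$ and $JZ=H$, a fixed $\delta^0\in\Delta$ and a fixed $b$ such that $\Cov(J\xi-\eta)\preceq bI_u$ and $\Cov(\xi)\preceq bV(\delta^0)$ for all $C\in\cC$;\label{C2}
\item $\omega_{\delta^0}(1)\to\infty$.\label{C3}
\end{enumerate}
Here $Jy$ is a direct estimator. Condition \ref{C2} bounds only the covariances in $\cC$ and places no restriction on the conditioned effects.

\begin{thm}\label{sharp}
Let model (\ref{model}) hold with \ref{A1}, \ref{A2} and \ref{C1}--\ref{C3}, and take the radius criterion.
\begin{enumerate}[label=(\roman*),font=\upshape]
\item For every sequence $t_m\to\infty$ there are balls $\cS$, valid for each $m$ and not depending on $\delta$, such that for all $\delta\in\Delta$ and $\epsilon>0$,
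\[
\inf_\beta\Pro_{\beta,M(\delta)}\{\rho(\cS)\le(1+\epsilon)\omega_\delta(t_m)\}\to1 .
\]
\item For any sequence of valid sets and all $\delta\in\Delta$, $\epsilon\in(0,1)$ and $t\in(0,1/3]$,
\[
\limsup_{m\to\infty}\ \inf_\beta\Pro_{\beta,M(\delta)}\{\rho(\cS)\le(1-\epsilon)\omega_\delta(t)\}\le\alpha+t .
\]
\item If the modulus is asymptotically flat, that is, $\omega_\delta(1)/\omega_\delta(0)\to1$, then $\rho^*\{M(\delta)\}/\omega_\delta(0)\to1$.
\end{enumerate}
\end{thm}

The excess of $\omega_\delta(1)$ over the mean squared error of the BLUP has two parts. The part $\omega_\delta(0)-\tr\Sigma\{M(\delta)\}$ is due to a lack of identification, and $\omega_\delta(1)-\omega_\delta(0)$ is due to sampling uncertainty. If both are relatively small, the valid balls of Theorem~\ref{sharp} are asymptotically as small as the marginal ball with known $\delta$.

\section{Examples: The Price of Conditioning}\label{Examples}

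This section uses the radius criterion. We write $\Sigma_0=\Sigma(M_0)$, and $\|\cdot\|_F$ is the Frobenius norm. If the error covariance is known, the conditional modulus can be evaluated for every design and every estimable target.

\begin{prop}\label{known}
Consider the conditional law of (\ref{LMM}) with known $R\succ0$. Let $\mu$ be estimable when $v$ is fixed, and let $D$ be the covariance matrix of its best linear unbiased estimator in that model. Then
\[
\frac{\sqrt2\,t}{1+\sqrt2\,t}\,\|D-\Sigma_0\|_F\ \le\ \omega(t)-\tr\Sigma_0\ \le\ \sqrt2\,t\,\|D-\Sigma_0\|_F .
\]
\end{prop}

Borrowing strength reduces the marginal mean squared error by the trace of $D-\Sigma_0$. Conditioning takes back, up to a constant, the Frobenius norm of the same matrix. In particular,
\[
\omega(1)\ge\tfrac12\|D\|_F\ge\frac{\tr D}{2\sqrt u},
\]
so the squared radius of the direct ball can be reduced by a factor of order $\sqrt u$ at most. This contains the orders found by Pratt (1961) for $u=1$ and by Li (1989) for white noise.

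For illustration, take the Fay--Herriot model $y_i=\beta+v_i+e_i$, $i=1,\dots,m$, with $m\ge2$, $\Var(e_i)=1$ and $\gamma=\sigma_v^2/(1+\sigma_v^2)$. Let $\mu$ consist of $u$ of the means $\beta+v_i$. Then $D=I_u$ and $\Sigma_0=\gamma I_u+(1-\gamma)1_u1_u^t/m$. Under the marginal law with unknown $\sigma_v^2$, the supremum in (\ref{modulus}) is attained by multiplying $1+\sigma_v^2$ by $1+t\{2/(m-1)\}^{1/2}$. Together with Theorem~\ref{main} and Proposition~\ref{known} this gives, uniformly in $m$, $u$ and $\gamma$,
\[
\rho^*_{\text{marginal}}\asymp u\,(\gamma+m^{-1/2}),\qquad
\rho^*_{\text{conditional}}\asymp u\,(\gamma+u^{-1/2}).
\]
Hence the price of conditioning is bounded exactly when $\max(u\gamma^2,u/m)$ is bounded away from zero. For $u=m$, conditioning costs no more in order than not knowing $\sigma_v^2$. This is a counterpart, in terms of optimal size, to the comparison of these two errors by Kramlinger, Krivobokova and Sperlich (2023).

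Next, consider the nested error regression model
\begin{equation}\label{NER}
y_{ij}=x_{ij}^t\beta+v_i+e_{ij},\qquad i=1,\dots,m,\quad j=1,\dots,n_i\le\bar n,
\end{equation}
with $p$ and $\bar n$ fixed. The target consists of all cluster means $\mu_i=\bar x_i^t\beta+v_i$. The working model has independent effects and errors with variances $\sigma_v^2,\sigma_e^2>0$, where $\sigma_e^2+\bar n\sigma_v^2<b$. Put $d_i=\sigma_e^2/n_i$ and $\gamma_i=\sigma_v^2/(\sigma_v^2+d_i)$.

Validity is required in a much larger class. The error vectors of different clusters are independent, with unknown covariance matrices $R_i\preceq bI_{n_i}$. For a given set $\cI$ of clusters with $n_i\ge2$, it is known that $R_i=\sigma_i^2I_{n_i}$, with a separate unknown variance for each cluster. The remaining $R_i$ are unstructured.

\begin{prop}\label{nested}
Under the conditional law of (\ref{NER}) with this error model, uniformly in $t\ge0$,
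\[
\omega(t)=\sum_{i\in\cI}\gamma_id_i+\sum_{i\notin\cI}\frac{\gamma_id_i}{4\gamma_i(1-\gamma_i)}+O(1+t\sqrt m),
\]
whereas $\tr\Sigma_0=\sum_{i=1}^m\gamma_id_i+O(1)$.
\end{prop}

Theorem~\ref{sharp} applies with $\delta=(\sigma_v^2,\sigma_e^2)$. The two sums therefore give the optimal squared radius to first order, and it is attained without knowledge of $\delta$. For the clusters in $\cI$, conditioning and heteroscedasticity of unknown form are both free. A cluster with a single observation, or with unknown dependence, has its contribution multiplied by $1/\{4\gamma_i(1-\gamma_i)\}$. The predictor in the proof gives its direct estimator the weight $1/2$ in place of $\gamma_i$.

Finally, smoothing splines and kriging lead to models without replication, in which $Z$ has rank $n$.

\begin{prop}\label{smooth}
Consider the conditional law of (\ref{LMM}) with $\operatorname{rank}Z=n$, $\mu=X\beta+Zv$ and $R=\sigma^2I_n$ for an unknown $\sigma^2\ge0$. Let $\sigma_0^2>0$ be the working error variance and let $f=n-\sigma_0^2\tr P_0$ be the degrees of freedom of the BLUP, so that $\tr\Sigma_0=\sigma_0^2f$. If $f\le n/2$, then
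\[
0\ \le\ \omega(t)-\frac{n^2\sigma_0^2}{4(n-f)}\ \le\ t\sigma_0^2\sqrt{2n}.
\]
\end{prop}

For a smoother with $f=o(n)$, the ratio $\omega(1)/\tr\Sigma_0$ is thus unbounded, although all $n$ means are considered jointly. This is the mixed model form of the phenomenon found by Baraud (2004).

\section{Discussion}\label{Discussion}

In a Gaussian LMM with a convex covariance model, the order of the smallest valid set is given by one convex program. Its primal form asks for a least favorable covariance matrix. Its dual form asks for a linear predictor and a quadratic error estimator that is never biased downwards. The marginal, conditional and partially conditional problems differ only in which blocks of the covariance matrix are left unstructured. The examples show that a large number of targets is not enough to make conditioning free, since the intraclass correlation and the identification of the error variances matter as well.

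The results have the following limits. The constants in Theorems~\ref{main} and \ref{adapt} have to cover models with a single degree of freedom and are not meant as critical values for applications. For the volume criterion, the bounds match up to a constant only after taking the $u$-th root of the volume. Convexity is used to match the two bounds. For a nonconvex model, such as autoregressive errors, the sets built for its convex hull are valid but need not be optimal. Finally, simultaneous intervals are not covered, since their width is not a quadratic criterion.

\appendix
\section*{Appendix}

\subsection*{Notation and Tools}

Given a working matrix, choose $B\in\RR^{(n-p)\times n}$ with $BX=0$ and $BV_0B^t=I$, so that $B^tB=P_0$. Fix any $K_0$ with $K_0X=L$ and put
\[
s=By,\qquad\zeta=\mu-K_0y .
\]
The law of $(s,\zeta)$ does not depend on $\beta$. Every $K$ with $KX=L$ has the form $K_0+AB$, and then $Ky-\mu=As-\zeta$. Every statistic $U$ as in (\ref{cons}) can be written as $s^tQs+c$, and from now on $Q$ refers to this form unless stated otherwise. We identify $M$ with the covariance matrix of $(s,\zeta)$ under $\Pro_{\beta,M}$, which is a linear image of $M$ with blocks $M_{ss}$, $M_{\zeta s}$ and $M_{\zeta\zeta}$. Then
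\[
\sqrt2\,d(M)=\|M_{ss}-I\|_F,\qquad \sd_0U=\sqrt2\,\|Q\|_F .
\]
If $M_{ss}\succ0$, the BLUP has $A=M_{\zeta s}M_{ss}^{-1}$ and $\Sigma(M)=M_{\zeta\zeta}-AM_{ss}A^t$. The function
\[
\Psi(M)=\phi\{\Sigma(M)\}=\inf_{K,N}\tr\{N\Sigma(K,M)\}
\]
is nonnegative, concave and positively homogeneous.

Two facts link the laws. First, $\Pro_{\beta,M}$ is the mixture of $\Pro_{(\beta,v,C)}$ over $v\sim\cN(0,G)$, with $C$ and $G$ as in (\ref{defM}). So a valid set has coverage at least $1-\alpha$ under every $\Pro_{\beta,M}$. Second, under $\Pro_\vartheta$ the matrix of second moments of $(s,\zeta)$ lies in $\cM$, with $G=vv^t$. Hence (\ref{cons}) is equivalent to
\begin{equation}\label{cons2}
\tr\{N\Sigma(K,M)\}\le\E_0U+\tr\{Q(M_{ss}-I)\}\qquad\text{for all }M\in\cM .
\end{equation}

We use the following case of Theorem 8 of Carbery and Wright (2001). There is an absolute constant $c_1$ such that every polynomial $F$ of degree at most two in a log-concave random vector satisfies
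\begin{equation}\label{CW}
\Pro\big\{|F|<a\,(\E F^2)^{1/2}\big\}\le c_1\sqrt a,\qquad a>0 .
\end{equation}
The same bound then holds with $\E|F|$ in place of $(\E F^2)^{1/2}$.

\subsection*{Proofs}

\subsubsection*{Proof for Lemma \ref{dual}}

\begin{proof}
For a conservative triple and $d(M)\le t$, inequality (\ref{cons2}) and the Cauchy--Schwarz inequality give $\Psi(M)\le\E_0U+t\,\sd_0U$. So $\omega(t)$ is at most the infimum. For the converse let $\omega(t)<\infty$ and $\epsilon\in(0,1]$, and put $\cM_t=\{M\in\cM:d(M)\le t\}$.

Mixing $M_0$ with a small multiple of the matrix in \ref{A2} gives $M^\circ\in\cM_t$ with $M^\circ_{ss}\succeq I/2$ and $\Sigma(M^\circ)\succ0$. Thus $M^\circ\succ0$. Since $\cM_t$ is convex and $\Psi$ is homogeneous,
\begin{equation}\label{pert}
\Psi(M+\epsilon M^\circ)\le(1+\epsilon)\omega(t)\qquad\text{for all }M\in\cM_t .
\end{equation}

We first show that $\cM_t$ is bounded. For $M\in\cM_t$ we have $\Sigma(M+M^\circ)\succeq\Sigma(M^\circ)\succ0$ and $\Psi(M+M^\circ)\le2\omega(t)$. For either criterion, this bounds $\Sigma(M+M^\circ)$ uniformly in $M$. If $K=K_0+AB$ is the BLUP at $M+M^\circ$, then
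\[
\Sigma(K,M)+\Sigma(K,M^\circ)=\Sigma(M+M^\circ),
\]
so both summands are bounded. As $M^\circ\succ0$, the matrix $A$ is bounded. Under $M$, the second moments of $s$ and of $As-\zeta$ are bounded, and hence so are those of $\zeta$.

Next we construct $K$ and $N$. The function $\Psi$ is smooth on the positive definite matrices. Let $M^*$ maximize $\Psi(M+\epsilon M^\circ)$ over the closure of $\cM_t$. Let $(K,N)$ attain the infimum that defines $\Psi(M^*+\epsilon M^\circ)$, and put $\ell(M)=\tr\{N\Sigma(K,M)\}$. The linear function $\ell$ dominates $\Psi$ and equals it at $M^*+\epsilon M^\circ$, so it is the derivative of $\Psi$ there. The first order condition at $M^*$ and (\ref{pert}) give
\begin{equation}\label{saddle}
\ell(M)\le\ell(M^*)\le\ell(M^*+\epsilon M^\circ)\le(1+\epsilon)\omega(t)\qquad\text{for all }M\in\cM_t .
\end{equation}

It remains to construct $U$. For symmetric $T$ define the concave function
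\[
h(T)=\sup\{\ell(M):\ M\in\cM,\ \|M_{ss}-I-T\|_F\le\sqrt2\,t\}.
\]
It is nonnegative near $T=0$, because $M_0$ is feasible there, and $h(0)\le(1+\epsilon)\omega(t)$ by (\ref{saddle}). Therefore $h$ is nowhere $+\infty$ and has a supergradient $Q$ at zero, that is, $h(T)\le h(0)+\tr(QT)$ for all $T$. For $M\in\cM$ take $T=M_{ss}-I-\sqrt2\,tQ/\|Q\|_F$, omitting the last term if $Q=0$. This yields
\[
\ell(M)\le h(0)-\sqrt2\,t\|Q\|_F+\tr\{Q(M_{ss}-I)\}.
\]
By (\ref{cons2}), the statistic $U=s^tQs-\tr Q+h(0)-\sqrt2\,t\|Q\|_F$ completes a conservative triple, and
\begin{equation}\label{value}
\E_0U+t\,\sd_0U=h(0)\le(1+\epsilon)\omega(t).
\end{equation}
Letting $\epsilon\to0$ concludes the proof.
\end{proof}

For later use, note that the predictor $K=K_0+AB$ just constructed satisfies $A(M^*_{ss}+\epsilon M^\circ_{ss})A^t\preceq M^*_{\zeta\zeta}+\epsilon M^\circ_{\zeta\zeta}$. Hence
\begin{equation}\label{opnorm}
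AA^t\preceq(4b/\epsilon)I_u\qquad\text{if }M_{\zeta\zeta}\preceq bI_u\text{ for all }M\in\cM .
\end{equation}

\subsubsection*{Proof for Theorem \ref{main}}

The lower bounds in Theorems~\ref{main} and \ref{sharp} rest on the following inequality.

\begin{lemma}\label{lower}
Let $\cS$ be valid, let $M\in\cM$ satisfy $d(M)\le t\le1/3$, and let $g\sim\cN\{0,\Sigma(M)\}$. Then, for every $x\ge0$,
\[
\inf_\beta\Pro_{\beta,M_0}\{\rho(\cS)\le x\}\le\alpha+\frac t{\sqrt2}+\sup_{\rho(\mathcal B)\le x}\Pro(g\in\mathcal B),
\]
where the supremum is over Borel sets. If $\Psi(M)>0$, the supremum is at most $\{ex/\Psi(M)\}^{1/2}$.
\end{lemma}

\begin{proof}
Let $\hat\beta$ be the ordinary least squares estimator, so that $y$ is a linear function of $(\hat\beta,s)$. Draw $\beta\sim\cN(0,kI_p)$. Under $M$ and under $M_0$, the vector $(\hat\beta-\beta,s,\zeta)$ is independent of $\beta$. Any fixed shift of $\cN(0,kI_p)$ is negligible in total variation as $k\to\infty$. By dominated convergence, we may therefore treat $\hat\beta$ as an $\cN(0,kI_p)$ vector independent of $(s,\zeta)$, at an error that vanishes as $k\to\infty$.

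The eigenvalues $a_j$ of $M_{ss}-I$ satisfy $\sum a_j^2\le2t^2$, and so $|a_j|<1/2$. The Kullback--Leibler divergence between the two laws of $s$ is
\[
\tfrac12\sum_j\{a_j-\log(1+a_j)\}\le\tfrac12\sum_ja_j^2\le t^2 .
\]
By Pinsker's inequality, passing from $M_0$ to $M$ changes the probability of $\{\rho(\cS)\le x\}$ by at most $t/\sqrt2$. Under $M$, the event $\{\mu\notin\cS\}$ has probability at most $\alpha$. Given the data, $\mu$ is Gaussian with covariance matrix $\Sigma(M)$. So the probability of $\{\rho(\cS)\le x,\ \mu\in\cS\}$ is at most the supremum. Letting $k\to\infty$ proves the first claim.

For the radius criterion, the supremum equals $\Pro(\|g\|^2\le x)$, since shifting a centered ball does not increase its Gaussian probability (Anderson, 1955). For the volume criterion it is attained by a level set of the density and equals $\Pro\{\chi^2_u/u\le x/\Psi(M)\}$. In both cases it has the form $\Pro(\sum\lambda_jz_j^2\le a)$, with independent standard normal $z_j$, weights $\lambda_j\ge0$ that sum to one, and $a=x/\Psi(M)$. This is zero for $a=0$. For $a>0$, Markov's inequality applied to $\exp\{-\sum\lambda_jz_j^2/(2a)\}$ bounds it by
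\[
e^{1/2}\prod_j(1+\lambda_j/a)^{-1/2}\le e^{1/2}(1+1/a)^{-1/2}\le(ea)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Condition (\ref{cons}) involves only second moments, so it also holds under the stated log-concave laws. By Markov's inequality, $\|N^{1/2}(Ky-\mu)\|^2\le2\E|U|/\alpha$ with probability at least $1-\alpha/2$. By (\ref{CW}), $\E|U|\le(2c_1/\alpha)^2|U|$ with probability at least $1-\alpha/2$. This proves (i) with $c_0=8c_1^2$.

(ii) For a conservative triple, $\E_0U\ge0$ and thus $\E_0|U|\le\E_0U+\sd_0U$. The upper bound follows from (i), Markov's inequality and Lemma~\ref{dual}.

For the lower bound put $a=1-\alpha-\kappa$ and let $x$ belong to the set in (\ref{opt}). Take $M\in\cM$ with $d(M)\le a/3$ and $\Psi(M)>0$. Lemma~\ref{lower} gives $\{ex/\Psi(M)\}^{1/2}\ge3a/4$, and so $x\ge a^2\Psi(M)/5$. Hence $x\ge a^2\omega(a/3)/5\ge a^3\omega(1)/15$.
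\end{proof}

\subsubsection*{Proof for Theorem \ref{adapt}}

\begin{proof}
The class of conservative triples does not depend on $\delta$. If it is empty, then $\omega_\delta(1)=\infty$ and we take $\cS=\RR^u$. Otherwise we refer to a triple by its statistic, written here in the original coordinates as $U=y^tQy+c$.

\emph{Step 1: the second moment of $U$.} Put $\delta_0=1$ and $V_j=V(M^{(j)})$. The mean $\E_\delta U$ is affine in $\delta$ and nonnegative on $[0,\infty)^r$, so its coefficients are nonnegative. Moreover,
\[
\Var_\delta U=2\sum_{j,l=0}^r\delta_j\delta_l\tr(QV_jQV_l),
\]
and each trace is nonnegative. Let $\theta_1,\dots,\theta_\nu$ list the products $\delta_j\delta_l$, $0\le j\le l\le r$, where $\nu=(r+1)(r+2)/2$. Then
\begin{equation}\label{linear}
\E_\delta U^2=\theta^tw(U),\qquad\inf_U\theta^tw(U)\le\omega_\delta(1)^2,
\end{equation}
with a known vector $w(U)\in[0,\infty)^\nu$. The inequality follows from Lemma~\ref{dual}.

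\emph{Step 2: the search.} For each $x\in[0,\infty)^\nu$ fix a conservative triple $U_x$ with
\begin{equation}\label{choice}
x^tw(U_x)\le\inf_Ux^tw(U)+\tau^2 .
\end{equation}
For $z>0$ let $[z]$ be the smallest integer power of two that is at least $z$, and let $[0]=0$.

Consider the tree whose nodes are the sequences of distinct indices from $\{1,\dots,\nu\}$. It has depth $\nu$. Label the root, which is the empty sequence, by $x=0$. Suppose that a node has label $x$ and that the index $a$ does not occur in it. The child obtained by appending $a$ is labeled by $x$ with its $a$-th entry replaced by
\[
[U_x(y)^2]\,/\,w_a(U_x),
\]
or by zero if $w_a(U_x)=0$. This entry is a good guess of $\theta_a$ if the $a$-th term dominates in (\ref{linear}). Let $\cX(y)$ be the set of all labels. Only countably many labels are possible, so the construction is measurable.

\emph{Step 3: the search stays in a short list.} For $\pi\in(0,1)$ there are numbers $n_\pi$ and $\Lambda_\pi\ge1$, depending only on $\nu$ and $\pi$, with the following property. For every log-concave law of $y$ there is a nonrandom set $\cX$ of at most $n_\pi$ vectors such that, with probability at least $1-\pi$,
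\begin{equation}\label{list}
\cX(y)\subset\cX\qquad\text{and}\qquad\Lambda_\pi^{-1}\E U_x^2\le U_x^2\le\Lambda_\pi\E U_x^2\quad\text{for all }x\in\cX .
\end{equation}

To see this, start from $\cX_0=\{0\}$ and $k_0=1$. Suppose that $\cX_j$ is nonrandom with at most $k_j$ elements. By (\ref{CW}), Markov's inequality and a union bound, there is $\Lambda_j\ge1$, depending only on $k_j$, $\nu$ and $\pi$, such that
\[
\Lambda_j^{-1}\E U_x^2\le U_x^2\le\Lambda_j\E U_x^2\qquad\text{for all }x\in\cX_j
\]
except with probability $\pi/(\nu+1)$. These inequalities leave at most $2\log_2\Lambda_j+2$ possible values for each $[U_x^2]$. Let $\cX_{j+1}$ consist of all labels of children that can result from them. It is nonrandom and has at most $k_{j+1}=k_j\nu(2\log_2\Lambda_j+2)$ elements. Outside the exceptional events for $j=0,\dots,\nu$, every label at depth $j$ lies in $\cX_j$. So (\ref{list}) holds with $\cX=\bigcup_{j\le\nu}\cX_j$, $n_\pi=\sum_{j\le\nu}k_j$ and $\Lambda_\pi=\max_{j\le\nu}\Lambda_j$.

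\emph{Step 4: validity.} Put $\alpha'=\alpha/(2n_{\alpha/2})$. Let $\cS$ be the smallest of the ellipsoids $\cS_{\alpha'}$ in (\ref{wald}) built from $U_x$, $x\in\cX(y)$. Fix a law in the model, or a log-concave one as in Theorem~\ref{main}, and take $\cX$ from Step 3 with $\pi=\alpha/2$. If $\mu\notin\cS$, then either $\cX(y)\not\subset\cX$, or one of the ellipsoids with $x\in\cX$ misses $\mu$. By Theorem~\ref{main}(i) this has probability at most $\alpha/2+n_{\alpha/2}\alpha'=\alpha$.

\emph{Step 5: size.} Apply Step 3 to $\Pro_{\beta,M(\delta)}$ with $\pi=\kappa$, write $\Lambda=\Lambda_\kappa$, and suppose that (\ref{list}) holds. Call a node with label $x$ \emph{accurate} if
\[
\theta_a/\Lambda\le x_a\le2\nu\Lambda\theta_a
\]
for every index $a$ that occurs in it. The other entries of $x$ are zero, and the root is accurate.

At an accurate node, let $a$ maximize $\theta_aw_a(U_x)$. If the maximum is zero, then $U_x=0$ and $\rho(\cS)=0$. Otherwise $w_a(U_x)>0$, and (\ref{linear}) and (\ref{list}) give
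\begin{equation}\label{dominant}
\theta_aw_a(U_x)/\Lambda\le U_x^2\le\nu\Lambda\,\theta_aw_a(U_x).
\end{equation}
If $a$ does not occur in the node, (\ref{dominant}) shows that the child obtained by appending $a$ is accurate, and we move to it. After at most $\nu$ moves we reach an accurate node in which the maximizing index $a$ does occur. There $\theta_a\le\Lambda x_a$, and $x\le2\nu\Lambda\theta$ entrywise. By (\ref{dominant}), (\ref{choice}) and (\ref{linear}),
\[
U_x^2\le\nu\Lambda^2\,x^tw(U_x)\le\nu\Lambda^2\{2\nu\Lambda\,\omega_\delta(1)^2+\tau^2\}.
\]
Since $\rho(\cS)\le c_0(\alpha')^{-3}|U_x|$, the claim holds with $c=\sqrt2\,c_0(\alpha')^{-3}\nu\Lambda^{3/2}$.
\end{proof}

\subsubsection*{Proof for Theorem \ref{sharp}}

\begin{proof}
Take $K_0=J$. Then $\zeta=\eta-J\xi$, so $\Sigma(M)\preceq M_{\zeta\zeta}\preceq bI_u$ for all $M\in\cM$. In particular, the moduli are finite.

We first compare different working matrices. Let $\delta,\delta'\in\Delta$ and $\lambda>0$ satisfy $\delta'+(\delta'-\delta)/\lambda\in\Delta$. An affine function that is nonnegative on $\Delta$ is then at most $1+\lambda$ times as large at $\delta$ as at $\delta'$. This applies to $a^tV(\delta)a$ for every vector $a$, and to $\E_\delta U$ for every conservative triple. Consequently,
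\begin{equation}\label{compare}
\begin{aligned}
V(\delta)&\preceq(1+\lambda)V(\delta'),&\qquad\E_\delta U&\le(1+\lambda)\E_{\delta'}U,\\
\sd_\delta U&\le(1+\lambda)\sd_{\delta'}U,&\qquad\omega_\delta(t)&\le(1+\lambda)\omega_{\delta'}(t)\quad(t>0),
\end{aligned}
\end{equation}
where the last inequality uses Lemma~\ref{dual}. As $\Delta$ is open, each pair admits some $\lambda$ that does not depend on $m$. For given $\lambda$ and $\delta$, (\ref{compare}) holds in both directions if $\delta'$ is close enough to $\delta$. By \ref{C3}, it follows that $\omega_\delta(t)\to\infty$ for all $\delta\in\Delta$ and $t>0$.

(i) Let $(\delta^l,\epsilon_l)$, $l\ge1$, enumerate all pairs of a rational point of $\Delta$ and a rational number in $(0,1]$, and put $\alpha_l=2^{-l}\alpha/3$. For each $l$ take the triple from the proof of Lemma~\ref{dual}, with working matrix $M(\delta^l)$, $t=t_m$ and $\epsilon=\epsilon_l$. We drop the index $l$ from its ingredients $K$, $A$, $s$, $Q$ and $U$.

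By \ref{C2}, (\ref{compare}) and (\ref{opnorm}), there is $b_l$, not depending on $m$ or $\vartheta$, that bounds the eigenvalues of $\Cov_\vartheta(s)$ and of $\Cov_\vartheta(As-\zeta)$. The Gaussian Poincar\'e inequality gives
\[
\Var_\vartheta U\le4b_l\,\E_\vartheta\|Qs\|^2,\qquad\Var_\vartheta\|Ky-\mu\|\le b_l .
\]
Also $\E_\vartheta\|Ky-\mu\|\le(\E_\vartheta U)^{1/2}$ by (\ref{cons}). By Chebyshev's inequality and (\ref{CW}), each of the following statements fails with probability at most $\alpha_l$:
\begin{align*}
\|Ky-\mu\|&\le(\E_\vartheta U)^{1/2}+(b_l/\alpha_l)^{1/2},\\
\E_\vartheta U&\le U+\big(4b_l\,\E_\vartheta\|Qs\|^2/\alpha_l\big)^{1/2},\\
\E_\vartheta\|Qs\|^2&\le(c_1/\alpha_l)^2\|Qs\|^2 .
\end{align*}
So there is $a_l$, not depending on $m$ or $\vartheta$, such that the ball around $Ky$ with radius
\begin{equation}\label{radius}
\max(0,\,U+a_l\|Qs\|)^{1/2}+a_l
\end{equation}
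misses $\mu$ with probability at most $2^{-l}\alpha$. Let $\cS$ be the smallest of these balls with $l\le m$. It is valid by the union bound.

Now fix $\delta\in\Delta$ and $\epsilon>0$. Choose $l$ such that $\epsilon_l\le\epsilon$ and (\ref{compare}) holds between $\delta$ and $\delta^l$ in both directions with $\lambda=\epsilon$. Put $\sigma=\sd_{\delta^l}U=\sqrt2\|Q\|_F$. From (\ref{value}) and (\ref{compare}),
\[
\E_\delta U\le(1+\epsilon)^3\omega_\delta(t_m)-t_m\sigma,\qquad\sd_\delta U\le(1+\epsilon)\sigma,\qquad\E_\delta\|Qs\|^2\le(1+\epsilon)\sigma^2 .
\]
As $t_m\to\infty$, Chebyshev's and Markov's inequalities show that $U+a_l\|Qs\|\le(1+\epsilon)^3\omega_\delta(t_m)$ with probability tending to one. This probability does not depend on $\beta$. The last term in (\ref{radius}) is negligible because $\omega_\delta(t_m)\to\infty$. Since $\epsilon$ was arbitrary, (i) follows.

(ii) With $M_0=M(\delta)$, choose $M\in\cM$ such that $d(M)\le t$ and $\tr\Sigma(M)\ge(1-\epsilon/2)\omega_\delta(t)$. For $g\sim\cN\{0,\Sigma(M)\}$ we have $\Var\|g\|^2\le2b\tr\Sigma(M)$. By Chebyshev's inequality, $\Pro\{\|g\|^2\le(1-\epsilon)\omega_\delta(t)\}\to0$. This probability is the supremum in Lemma~\ref{lower}, which proves (ii).

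(iii) By concavity, $\omega_\delta(t)-\omega_\delta(0)\le t\{\omega_\delta(1)-\omega_\delta(0)\}$ for $t\ge1$. Hence there is a sequence $t_m\to\infty$ with $\omega_\delta(t_m)/\omega_\delta(0)\to1$, and (i) gives the upper bound. The lower bound follows from (ii) with $t<1-\alpha-\kappa$, as $\omega_\delta(t)\ge\omega_\delta(0)$.
\end{proof}

\subsubsection*{Proof for Proposition \ref{known}}

\begin{proof}
Let $K_0y$ be the best linear unbiased estimator for fixed $v$. Then $\zeta=-K_0e$. So $M_{\zeta\zeta}=D$ and $M_{\zeta s}=F=-K_0RB^t$ for every $M\in\cM$, and
\[
\Sigma(M)=D-FM_{ss}^{-1}F^t,\qquad D-\Sigma_0=FF^t .
\]
Since $I-M_{ss}^{-1}\preceq M_{ss}-I$, every $M$ with $d(M)\le t$ satisfies
\[
\tr\Sigma(M)-\tr\Sigma_0=\tr\{F^tF(I-M_{ss}^{-1})\}\le\sqrt2\,t\|F^tF\|_F=\sqrt2\,t\|D-\Sigma_0\|_F .
\]

For the lower bound assume $F\ne0$. The columns of $RK_0^t$ lie in the column space of $(X,Z)$, so $F^t=BZT$ for some matrix $T$. Add $aTT^t$ to the working covariance matrix of $v$, where $a=\sqrt2\,t/\|F^tF\|_F$. This gives $M\in\cM$ with $M_{ss}=I+aF^tF$ and $d(M)=t$. If $\lambda_j$ are the eigenvalues of $F^tF$, then $a\lambda_j\le\sqrt2\,t$ and
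\[
\tr\Sigma(M)-\tr\Sigma_0=\sum_j\frac{a\lambda_j^2}{1+a\lambda_j}\ge\frac{\sqrt2\,t}{1+\sqrt2\,t}\,\|F^tF\|_F .\qedhere
\]
\end{proof}

\subsubsection*{Proof for Proposition \ref{nested}}

\begin{proof}
The two sums equal $\Omega=\sum_{i\in\cI}\gamma_id_i+\sum_{i\notin\cI}(\sigma_v^2+d_i)/4$. Let $V_i$ be the working covariance matrix of cluster $i$. For $i\notin\cI$, give $v_i$ the variance $g_i=(\sigma_v^2+d_i)/2$ and put $R_i=V_i-g_i1_{n_i}1_{n_i}^t$, which satisfies $0\preceq R_i\preceq bI_{n_i}$. This leaves $V_0$ unchanged. Even for known $\beta$, the conditional variance of $v_i$ given $y$ is then $\gamma_id_i$ for $i\in\cI$ and $g_i/2$ for $i\notin\cI$. Hence $\omega(0)\ge\Omega$.

For the upper bound, let $Jy$ be the vector of cluster averages and let $\Pi$ be the orthogonal projection on the column space of $X$. Let $W$ be diagonal with entries $W_i=1-\gamma_i$ for $i\in\cI$ and $W_i=1/2$ otherwise, and put $K=J-WJ(I-\Pi)$. All these matrices, as well as $R$ and $V_0$, have bounded operator norm. So the trace of a product that contains a factor of rank at most $p$ is $O(1)$, uniformly in $\vartheta$. From $Ky-\mu=Je-WJ(I-\Pi)y$ we obtain
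\begin{equation}\label{mse}
\E_\vartheta\|Ky-\mu\|^2=\E_\vartheta\|WJ(I-\Pi)y\|^2+\sum_{i\in\cI}(2\gamma_i-1)\frac{\sigma_i^2}{n_i}+O(1).
\end{equation}

Let $\Pi_0$ and $\Pi_1$ project on the orthogonal complements of the column spaces of $Z$ and of $(X,Z)$. Their difference has rank at most $p$. Let $\Gamma\in\RR^{n\times n}$ be diagonal, with entries $(2\gamma_i-1)/\{n_i(n_i-1)\}$ for the units of a cluster $i\in\cI$ and zero otherwise. The sum in (\ref{mse}) equals $\tr(\Pi_0\Gamma\Pi_0R)=\E_\vartheta(y^t\Pi_1\Gamma\Pi_1y)+O(1)$. For a suitable constant $c=O(1)$, the statistic
\[
U=\|WJ(I-\Pi)y\|^2+y^t\Pi_1\Gamma\Pi_1y+c
\]
is therefore conservative. Its matrix has bounded operator norm, so $\sd_0U=O(\sqrt m)$. Further,
\[
\E_0U=\sum_{i=1}^m\{W_i^2(\sigma_v^2+d_i)+(1-2W_i)d_i\}+O(1)=\Omega+O(1).
\]
Lemma~\ref{dual} gives the claim on $\omega(t)$ for $t>0$, and monotonicity gives it for $t=0$.

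Finally, $\tr\Sigma_0$ is at least its value $\sum_i\gamma_id_i$ for known $\beta$. The predictor above with $W_i=1-\gamma_i$ for all $i$ attains this value under the working law up to $O(1)$.
\end{proof}

\subsubsection*{Proof for Proposition \ref{smooth}}

\begin{proof}
Put $x=n/(2\tr P_0)=n\sigma_0^2/\{2(n-f)\}$, so that $x\le\sigma_0^2$. Then $V_0-xI_n\succeq0$. As $Z$ has rank $n$, there is $M\in\cM$ with error variance $x$ and $V(M)=V_0$. Its BLUP is $Ky=y-xP_0y$, and $\tr\Sigma(M)=nx-x^2\tr P_0=nx/2$. This is the lower bound.

For every $\vartheta$,
\[
\E_\vartheta\|Ky-\mu\|^2=x^2\,\E_\vartheta\|P_0y\|^2+\sigma^2(n-2x\tr P_0)=x^2\,\E_\vartheta\|P_0y\|^2 ,
\]
so $U=x^2\|P_0y\|^2$ is conservative. Under the working law $P_0y\sim\cN(0,P_0)$, and $P_0\preceq\sigma_0^{-2}I_n$. Thus $\E_0U=nx/2$ and $\sd_0U=\sqrt2\,x^2\|P_0\|_F\le\sigma_0^2\sqrt{2n}$. Lemma~\ref{dual} and the monotonicity of $\omega$ conclude the proof.
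\end{proof}

\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6.
\item Baraud, Y. (2004). Confidence balls in Gaussian regression. \emph{Ann. Statist.}, 32.
\item Beran, R. and D\"umbgen, L. (1998). Modulation of estimators and confidence sets. \emph{Ann. Statist.}, 26.
\item Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. \emph{Ann. Statist.}, 32.
\item Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. \emph{Ann. Statist.}, 34.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\RR^n$. \emph{Math. Res. Lett.}, 8.
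\item Chatterjee, S., Lahiri, P. and Li, H. (2008). Parametric bootstrap approximation to the distribution of EBLUP and related prediction intervals in linear mixed models. \emph{Ann. Statist.}, 36.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22.
\item Elliott, G., M\"uller, U. K. and Watson, M. W. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. \emph{Econometrica}, 83.
\item Henderson, C. R. (1975). Best linear unbiased estimation and prediction under a selection model. \emph{Biometrics}, 31.
\item Juditsky, A. and Nemirovski, A. (2020). \emph{Statistical Inference via Convex Optimization}. Princeton University Press.
\item Kramlinger, P., Krivobokova, T. and Sperlich, S. (2023). Marginal and conditional multiple inference for linear mixed model predictors. \emph{J. Amer. Statist. Assoc.}, 118. Preprint on arXiv, 2018.
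\item Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Ann. Statist.}, 17.
\item McLean, R. A., Sanders, W. L. and Stroup, W. W. (1991). A unified approach to mixed linear models. \emph{Amer. Statist.}, 45.
\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item P\"otscher, B. M. and Preinerstorfer, D. (2018). Controlling the size of autocorrelation robust tests. \emph{J. Econometrics}, 207.
\item Prasad, N. G. N. and Rao, J. N. K. (1990). The estimation of the mean squared error of small-area estimators. \emph{J. Amer. Statist. Assoc.}, 85.
\item Pratt, J. W. (1961). Length of confidence intervals. \emph{J. Amer. Statist. Assoc.}, 56.
\item Rao, C. R. (1971). Minimum variance quadratic unbiased estimation of variance components. \emph{J. Multivariate Anal.}, 1.
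\item Reluga, K., Lombard\'ia, M. J. and Sperlich, S. (2019). Simultaneous inference for mixed and small area parameters. arXiv:1903.02774.
\item Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.}, 34.
\item Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9.
\item Verd\'u, S. and Poor, H. V. (1984). On minimax robustness: a general approach and applications. \emph{IEEE Trans. Inform. Theory}, 30.
\item Yu, C. and Hoff, P. D. (2018). Adaptive multigroup confidence intervals with constant coverage. \emph{Biometrika}, 105.
\end{list}
\endgroup

\end{document}
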